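# The Price of Consistency in Bipartite Flow Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Chandramouli and Sethuraman observed that when agents control the edges of a bipartite network, there may be no Lorenz dominant maximum flow. We ask how close a rule can come. Consider rules that select a maximum flow in every capacitated bipartite network. Such a rule has *Lorenz ratio* $\rho(m)$ if, on networks with at most $m$ edges, its $k$ smallest edge flows always sum to at least $1/\rho(m)$ times the corresponding sum in any other maximum flow, for every $k$. We show that the best ratio of an *edge-consistent* rule is $\Theta(m^{\gamma})$, where $\gamma=(\sqrt5-1)/2\approx0.618$. The lower bound uses no other axiom. The upper bound is attained by minimizing $\sum_e z_e^{-\gamma}$ over maximum flows $z$, a rule that is also symmetric, continuous and group strategyproof. The edge-fair rule has ratio $\Theta(m)$. Without consistency the best ratio is $\Theta(\log m)$, and we attain it with a new group strategyproof rule.

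## 1 Introduction

We study how evenly a maximum flow can be divided among the edges of a capacitated bipartite network. Suppliers hold a commodity, demanders want it, and no money changes hands. The planner must ship as much as possible, and chooses among the maximum flows on grounds of fairness. The classical test is Lorenz dominance: for every $k$, the $k$ worst-off agents should together receive as much as the $k$ worst-off agents receive in any alternative.

With a single supplier there is no conflict between the usual requirements. The uniform rule of Sprumont [17] is Lorenz dominant and group strategyproof. It is also *consistent*: if some agents leave with their shares, the rule does not revise the shares of the others.

In networks these properties come apart. For agents on the nodes, the egalitarian rule of Bochet et al. [1, 2] is Lorenz dominant but not consistent. Moulin and Sethuraman [15] obtain infinitely many consistent extensions of the uniform rule by minimizing separable convex functions of the edge flows; see also Moulin [13]. Chandramouli and Sethuraman [3] propose the *edge-fair* rule, which selects the lexicographically optimal maximum flow and is consistent and group strategyproof. They speak of a "price of consistency", meaning that no consistent rule is Lorenz dominant on the nodes. For agents on the edges they show more: a Lorenz dominant maximum flow need not exist at all. These results are qualitative. They leave open how large the loss is, and how much of it is due to consistency or to incentives.

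The natural measure of the loss is the approximate majorization of Goel and Meyerson [6], whose reciprocal is the fairness ratio of Goel, Meyerson and Weber [7]. For a convex set of nonnegative vectors, these papers give a factor logarithmic in the ratio of the best average share to the best minimum share. Cho and Goel [4] use prices to obtain a factor for bandwidth allocation that is logarithmic in the size of the network and in the spread of its capacities. Kumar and Kleinberg [10] and Gupta, Moondra and Singh [8] study related simultaneous guarantees. The bounds in [4, 6, 7] depend on the numerical data, and they can be arbitrarily large on a fixed graph. To our knowledge, the best factor achievable by a consistent rule has not been studied.

Our main contribution is to determine this factor for agents on the edges, up to an absolute constant. The table gives the worst case over networks with at most $m$ edges, with $\gamma=(\sqrt5-1)/2$. Throughout, a rule selects a maximum flow in networks of every size.

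| Rules considered | Best Lorenz ratio | Attained by |
|---|---|---|
| all rules | $\Theta(\log m)$ | serial rule |
| group strategyproof rules | $\Theta(\log m)$ | serial rule |
| edge-consistent rules | $\Theta(m^\gamma)$ | golden rule |
| edge-consistent and group strategyproof rules | $\Theta(m^\gamma)$ | golden rule |
| the edge-fair rule | $\Theta(m)$ | |

Thus strategyproofness costs at most a constant factor, while consistency turns a logarithmic loss into a polynomial one. The *golden rule* belongs to the convex family of [15], and is the $p$-fair allocation of Mo and Walrand [12] with $p$ equal to the golden ratio. What is new is its guarantee, and the proof that no consistent rule does better, however irregular that rule may be. The *serial rule* appears to be new. We also settle the easier case of agents on the nodes, where the price of consistency is exactly the maximum degree.

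The golden ratio arises as follows. An alternating path lets one unit of flow benefit many edges at once, so a rule must decide how much to favor a long path over a single edge. The $p$-fair rule favors a path that benefits $h$ edges by a factor $h^{1/p}$. One long path can then starve a single edge, at a loss of $m^{1/p}$. Conversely, many single edges can starve a shorter path, at a loss of $m^{p/(p+1)}$. The two losses agree when $p^2=p+1$. Our lower bound nests both situations inside one large network, and uses consistency to extract a small subnetwork in which the rule does badly.

The paper proceeds as follows. Section 2 gives the model and the axioms, and defines the golden rule. Section 3 treats agents on the nodes. Section 4 treats agents on the edges and contains the main results.

## 2 Maximum Flows and the Golden Rule

### 2.1 Model

A *problem* $(G,s,d,u)$ consists of a simple bipartite graph $G=(S\cup D,E)$, finite supplies $s_i\ge0$ and demands $d_j\ge 0$, and capacities $u_e\in[0,\infty]$. For $z\in\mathbb R_+^E$ we write $z(v)$ for the total flow at node $v$, and $z(P)$ for the total flow on a set $P$ of edges. The flow $z$ is *feasible* if $z_e\le u_e$, $z(i)\le s_i$ and $z(j)\le d_j$ for all $e\in E$, $i\in S$ and $j\in D$. The feasible flows that maximize $z(E)$ form a polytope $\mathcal F^*$. A *rule* selects an element of $\mathcal F^*$ in every problem.

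An edge is *usable* if it is positive in some maximum flow. By convexity, some maximum flow is positive on all usable edges.

**Cycles.** Join a source to each supplier $i$ by an arc of capacity $s_i$, and join each demander $j$ to a sink by an arc of capacity $d_j$. A *residual cycle* of $z$ is a cycle $C$ in this network whose forward arcs have spare capacity and whose backward arcs have positive flow. Let $C^+$ and $C^-$ be the edges of $G$ that it traverses forward and backward. Let $\chi_C$ be $1$ on $C^+$, $-1$ on $C^-$, and $0$ elsewhere. If $z\in\mathcal F^*$, then $z+\epsilon\chi_C\in\mathcal F^*$ for small $\epsilon>0$.

**Lemma 1.** *Let $z,z'\in\mathcal F^*$. Then $z'-z=\sum_C\lambda_C\chi_C$ for finitely many residual cycles $C$ of $z$, where $\lambda_C>0$, $z'>z$ on $C^+$, and $z'<z$ on $C^-$. In particular, for every edge $f$ and every $P\subseteq E$,*
$$\sum_{C:\,f\in C^-}\lambda_C\le z_f,\qquad z'(P)\le z(P)+\sum_C\lambda_C\,|C^+\cap P|. \tag{1}$$

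**Proof.** The two flows have the same value, so their difference is a circulation in the enlarged network. Decompose it into cycles that agree with it in sign on every arc [5]. The first sum in (1) then equals $(z_f-z'_f)^+$, and the second inequality is immediate. ∎

### 2.2 Axioms

**Edge consistency.** Suppose a rule selects $z$. Delete an edge $(i,j)$, and subtract $z_{ij}$ from $s_i$ and from $d_j$. The rule is *edge consistent*, or simply consistent, if in this reduced problem it always selects the restriction of $z$. By iteration, the same holds when any set of edges is deleted.

**Symmetry and continuity.** A rule is *symmetric* if it commutes with relabelings of the suppliers and of the demanders. It is *continuous* if, for each graph, its flow is continuous in $(s,d,u)$.

**Lorenz ratio.** Let $z_{(1)}\le z_{(2)}\le\cdots$ be the entries of $z$ in increasing order, and put $L_k(z)=z_{(1)}+\dots+z_{(k)}$. This is the least value of $z(P)$ over sets $P$ of size $k$. It is concave in $z$ and convex in $k$. A maximum flow $z$ is *$\alpha$-Lorenz dominant* if
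$$L_k(z')\le\alpha L_k(z)\qquad\text{for all }k\text{ and all }z'\in\mathcal F^* .$$
The *Lorenz ratio* $\rho(m)$ of a rule is the least $\alpha\ge1$ such that its flow is $\alpha$-Lorenz dominant in every problem with at most $m$ edges. It is $\infty$ if there is no such $\alpha$.

Unusable edges add the same number of zeros to every maximum flow. We therefore ignore them in the definitions of our rules and in the proofs of upper bounds, where $m$ counts the usable edges. A *level set* of $z$ is a nonempty set of the form $\{e:z_e\le\tau\}$.

**Lemma 2.** *Let $\eta\ge0$. If $z'(P)\le\alpha(z(P)+\eta)$ for every level set $P$ of $z$, then $L_k(z')\le\alpha(L_k(z)+\eta)$ for all $k$.*

**Proof.** The inequality holds when $k$ is zero or the size of a level set. Between consecutive such values, its left side is convex in $k$ and its right side is affine. ∎

**Group strategyproofness.** We let suppliers, demanders and edges all be agents, which covers both models of [3] at once. Each agent has single-peaked preferences over the total flow it handles, with peak $s_i$, $d_j$ or $u_e$. An infinite peak means that more is always better. The rule is applied to the reported peaks. It is *group strategyproof* if no coalition can misreport so that all its members are weakly better off and one is strictly better off.

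The next lemma isolates an argument of the kind used by Flores-Szwagrzak [18] and Moulin [14].

**Lemma 3.** *Let $z$ be a maximum flow of the true problem and $z'$ a maximum flow of a reported problem. Suppose every agent who misreports weakly prefers $z'$ to $z$. Then $z$ is a maximum flow of the reported problem, and $z+\epsilon(z'-z)$ is a maximum flow of the true problem for small $\epsilon>0$. If each flow is positive on the usable edges of its own problem, then the two problems have the same usable edges.*

**Proof.** An agent who misreports receives at most its true peak under $z$. It therefore receives at least as much under $z'$, and exactly as much if $z$ gives it its peak. The first fact shows that $z$ respects the reported peaks, so $z(E)\le z'(E)$. The second shows that $z+\epsilon(z'-z)$ respects the true peaks for small $\epsilon$, so $z'(E)\le z(E)$. This proves the first two claims. They show that the support of each flow is usable in the other problem, which gives the last claim. ∎

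### 2.3 The Golden Rule

For $p>1$, the *power rule* with parameter $p$ selects the maximum flow that minimizes
$$V(z)=\sum_{e\text{ usable}}z_e^{\,1-p},$$
where $0^{1-p}=\infty$. The minimizer is unique and is positive on the usable edges. At the minimizer, the derivative of $V$ along any residual cycle $C$ is nonnegative, that is,
$$\sum_{e\in C^+}z_e^{-p}\le\sum_{f\in C^-}z_f^{-p}. \tag{2}$$
The *golden rule* is the power rule with $p=1+\gamma=1/\gamma$, so it minimizes $\sum_e z_e^{-\gamma}$. The *edge-fair rule* [3] selects the maximum flow for which $(z_{(1)},z_{(2)},\dots)$ is lexicographically largest.

The following properties are routine for separable convex rules (compare [15, 18]). We include proofs for the present model.

**Theorem 1.** *Every power rule is symmetric, continuous, edge consistent and group strategyproof.*

**Proof.** Symmetry follows from uniqueness.

*Consistency.* Delete an edge $e$ carrying $z_e$. The maximum flows of the reduced problem are the restrictions of the original maximum flows that carry $z_e$ on $e$. These include $z$, so the other usable edges remain usable, and the objective changes by a constant.

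*Group strategyproofness.* Let $z$ and $z'$ be the selected flows in the situation of Lemma 3. Both problems have the same objective $V$, and $z$ is available in the reported problem. If $z'\ne z$, then $V(z')<V(z)$. By convexity $V(z+\epsilon(z'-z))<V(z)$, which contradicts the choice of $z$.

*Continuity.* Take problems converging to a limit problem, in which the rule selects $z$. Pass to a subsequence along which the selected flows $z^n$ converge to some $\bar z$. The minimum cut capacity is continuous in the data, so $\bar z$ is a maximum flow of the limit problem. Decompose $z-\bar z$ by Lemma 1. Each cycle $C$ is residual for $z^n$ when $n$ is large, so $z^n$ satisfies (2) on $C$. Since $\bar z>0$ on $C^-$, we get in the limit that $\bar z>0$ on $C^+$ and that $\bar z$ satisfies (2) on $C$. A usable edge on which $\bar z$ vanished would lie in some $C^+$, so there is no such edge. Summing (2) with weights $\lambda_C$ shows that the derivative of $V$ at $\bar z$ toward $z$ is nonnegative. By strict convexity, $\bar z=z$. ∎

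**Example.** The network used in [3] to rule out Lorenz dominance is the complete $2\times2$ graph with supplies $(3,6.1)$ and demands $(4.4,6.6)$. Its edge-fair flow has sorted entries $(1.5,1.5,2.9,3.2)$. The largest values of $L_1,L_2,L_3$ over $\mathcal F^*$ are $1.5$, $3$ and $6.05$. So this flow is $(6.05/5.9)$-Lorenz dominant, a loss of under $3\%$. Section 4 shows that the loss can be much larger in larger networks.

## 3 Model 1: Agents on Nodes

In this section only, we measure Lorenz dominance on the vector $(z(i))_{i\in S}$ of supplier allocations. The case of demanders is symmetric. A Lorenz dominant maximum flow always exists here [2, 11], so any loss is due to consistency alone.

**Proposition 1.** *Let $\Delta\ge2$. On graphs of maximum degree at most $\Delta$, the best Lorenz ratio for suppliers that an edge-consistent rule can guarantee is exactly $\Delta$. The edge-fair rule and every power rule attain it.*

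**Proof.** Let $z$ be selected by one of these rules, and consider a supplier $i$ with $z(i)<s_i$. If $z_{ij}<u_{ij}$, then $z(j)=d_j$, because $z$ is a maximum flow. Moreover, no edge at $j$ carries more than $z_{ij}$, since otherwise a small shift to $(i,j)$ would improve the objective. Hence $z_{ij}\ge d_j/\Delta$, and
$$z(i)\ge\sum_{j:(i,j)\in E}\min\{u_{ij},d_j/\Delta\}\ge z'(i)/\Delta$$
for every feasible $z'$. A supplier with $z(i)=s_i$ satisfies $z(i)\ge z'(i)$. This proves the upper bound.

For the lower bound, take $\Delta$ suppliers with supply $2$. Join each to a private demander and to one common demander, with all demands $1$ and infinite capacities. Every maximum flow meets all demands, and some supplier $i$ sends at most $1/\Delta$ to the common demander. Delete the private edge of $i$. A consistent rule now gives $i$ at most $1/\Delta$. But the reduced problem has a maximum flow that gives every supplier at least $1$. ∎

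## 4 Model 2: Agents on Edges

We return to the Lorenz ratio of the edge flows.

### 4.1 The Guarantee of the Golden Rule

Put $\theta(p)=\max\{1/p,\;p/(p+1)\}$. This function has its unique minimum at $p=1/\gamma$, where it equals $\gamma$.

**Theorem 2.** *For every $p>1$, the power rule satisfies $\rho(m)\le5m^{\theta(p)}$. In particular, the golden rule satisfies $\rho(m)\le5m^\gamma$.*

**Proof.** Let $z$ be the selected flow, let $z'\in\mathcal F^*$, and fix $k$. Let $K$ consist of $k$ edges with the smallest flows under $z$, and put
$$t=z'_{(k)},\qquad\beta=4m^{1/p},\qquad P=\{e\in K:z_e<t/\beta\}.$$
We have $L_k(z')=kt-\sum_e(t-z'_e)^+$. Also $t\le\beta z_e$ on $K\setminus P$, and $t-(t-z'_e)^+\le z'_e$ on $P$. Hence
$$L_k(z')\le\beta\,z(K\setminus P)+z'(P)-\sum_{f\notin P}(t-z'_f)^+. \tag{3}$$
If $P$ is empty we are done. Otherwise put $L=z(P)$ and $\tau=\max_{e\in P}z_e$. Then $\tau\le L$, $\tau<t/\beta$, and $z_f\ge\tau$ for all $f\notin P$.

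Decompose $z'-z$ by Lemma 1, and write $k_C=|C^+\cap P|$. Consider a cycle with $k_C\ge1$. At least half of the right side of (2) comes from $C^-\cap P$, or at least half comes from $C^-\setminus P$.

In the first case we use that the $k_C$ edges of $C^+\cap P$ carry at most $L$ in total. By Jensen's inequality, the left side of (2) is at least $k_C^{p+1}L^{-p}$. Since $a\mapsto a^{1/(p+1)}$ is subadditive,
$$k_C\le\Big(2\sum_{f\in C^-\cap P}(L/z_f)^p\Big)^{1/(p+1)}\le2\sum_{f\in C^-\cap P}(L/z_f)^{p/(p+1)}.$$
In the second case we use that the left side of (2) is at least $k_C\tau^{-p}$, so
$$k_C\le2\sum_{f\in C^-\setminus P}(\tau/z_f)^p .$$
Multiply by $\lambda_C$, sum over the cycles, and apply (1):
$$z'(P)\le L+2L^{p/(p+1)}\sum_{f\in P}z_f^{1/(p+1)}+\sum_{f\notin P,\ z'_f<z_f}2\tau(\tau/z_f)^{p-1}. \tag{4}$$
By concavity, the middle term is at most $2m^{p/(p+1)}L$. The terms of the last sum are of two kinds.

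- If $z_f\le t/2$, the term is at most $2\tau\le t/2\le(t-z'_f)^+$. It is cancelled by the term for $f$ in (3).
- If $z_f>t/2$, then $\tau/z_f\le2/\beta\le m^{-1/p}$. These terms total at most $2\tau m\cdot m^{-(p-1)/p}\le2m^{1/p}L$.

Combining (3) and (4) gives
$$L_k(z')\le4m^{1/p}z(K\setminus P)+\big(1+2m^{p/(p+1)}+2m^{1/p}\big)z(P)\le5m^{\theta(p)}L_k(z).\qquad∎$$

### 4.2 Relay Networks

Our lower bounds are easiest to describe in directed graphs, which we convert to bipartite problems by the standard device of splitting vertices. A *relay network* is an acyclic directed multigraph with an origin $o$ and a different destination $o'$ reachable from $o$. We call its arcs *links*.

Fix $B\ge2$; we take $B=2$ unless stated otherwise. Subdivide each link by a midpoint. For each vertex $v$ of the subdivided graph, create a supplier $v^+$ and a demander $v^-$, and join them by a *ballast* edge. For each arc $(v,w)$ of the subdivided graph, create a *carrier* edge $(v^+,w^-)$. All capacities are infinite. All supplies and demands are $B$, except that $o^+$ supplies $B+1$ and $o'^-$ demands $B+1$.

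If a flow exhausts all supplies and demands, then its carriers form a unit flow from $o$ to $o'$. Conversely, a unit flow sends at most $1$ through each vertex, by acyclicity. It therefore extends uniquely to a flow that exhausts all supplies and demands. So the maximum flows correspond to the unit flows $x$ on the links. Both carriers of a link $e$ carry $x_e\le1$, and each ballast edge carries at least $B-1\ge1$.

**Lemma 4.** *Let a rule with $\rho(m)\le\alpha$ select the unit flow $x$ in a relay network. Let $H$ be a set of at most $m/4$ links that together have at most $|H|$ endpoints. Suppose the rule is edge consistent, or $H$ is the whole network. Then every unit flow $x'$ that agrees with $x$ outside $H$ satisfies*
$$L_k(x'|_H)\le\alpha L_k(x|_H)\qquad(1\le k\le|H|).$$

**Proof.** Keep the carriers of $H$ and the ballast edges at the midpoints and endpoints of $H$, and delete all other edges. At most $4|H|\le m$ edges remain, and in the reduced problem the rule selects the restriction of its original flow.

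The bipartite flows given by $x$ and $x'$ agree on the deleted edges. So the restriction of the second flow exhausts the reduced supplies and demands, and is a maximum flow. In both restrictions no carrier exceeds a ballast edge. Their values of $L_{2k}$ are therefore $2L_k(x|_H)$ and $2L_k(x'|_H)$. ∎

Each set $H$ used below is a union of two or more internally disjoint paths with common ends, so it has at most $|H|$ endpoints.

### 4.3 The Price of Consistency

**Theorem 3.** *Every edge-consistent rule, defined on networks of all sizes, satisfies $\rho(m)\ge m^\gamma/23$ for every $m$.*

**Proof.** We may assume that $m\ge16$ and that $\alpha=\rho(m)$ is finite. Let $n=2^q$ be the largest power of two with $8n\le m$. Let $h=2^r$ be the smallest power of two with $h\ge2\alpha$. Then $q,r\ge1$, $n>m/16$ and $h<4\alpha$. It suffices to prove that $h\ge n^\gamma$, because then
$$\alpha>(m/16)^\gamma/4>m^\gamma/23 .$$
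We may therefore assume that $h\le n$. Note that Lemma 4 applies to sets of up to $2n$ links.

Let $T$ be a positive multiple of $qr$. Form a relay network on the vertices $0,1,\dots,2^T$, with origin $0$ and destination $2^T$. For every dyadic interval $I=[a2^i,(a+1)2^i]$ contained in $I_0=[0,2^T]$, with integers $a,i\ge0$, place $n$ parallel links *over* $I$, from its left end to its right end. Let $x$ be the unit flow that the rule selects, and let $y(I)$ be the least flow on a link over $I$. We first establish two local facts.

**(a)** *If the ends of $I$ are joined by a path $Q$ of at most $n$ links, each carrying at least $w$, then $y(I)\ge w/h$.*

Let $e$ be a link over $I$ with flow $y(I)$. If $Q=\{e\}$ there is nothing to prove. Otherwise let $H=Q\cup\{e\}$, and move $w/2$ units from $Q$ to $e$. Every link of $H$ now carries at least $w/2$. Lemma 4 with $k=1$ gives $w/2\le\alpha y(I)$, and $2\alpha\le h$.

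**(b)** *If $I$ has length at least $h$, then one of its $h$ equal subintervals $J$ satisfies $y(J)\ge(n/h)\,y(I)$.*

Form a path $Q$ by taking a link of least flow over each of these subintervals. Let $H$ consist of $Q$ and the $n$ links over $I$. Those $n$ links carry a total $X\ge ny(I)$. Move all of it to $Q$. Lemma 4 with $k=|H|$ gives
$$x(Q)+hX\le\alpha\,(x(Q)+X).$$
Hence $\alpha x(Q)\ge(h-\alpha)X\ge hX/2$. The average flow on a link of $Q$ is thus at least $X/(2\alpha)\ge(n/h)y(I)$, which proves (b).

Starting from $I_0$, apply (b) $T/r$ times. No link carries more than $1$, so
$$y(I_0)\le(h/n)^{T/r}. \tag{5}$$

We now use (a) to bound $y(I_0)$ from below. Put $\delta=1/(n(T+1))$, and call a dyadic interval *heavy* if some link over it carries at least $\delta$. Each interval $[a,a+1]$ is crossed by $n(T+1)$ links, which carry $1$ in total. So it is contained in a heavy interval. Call a dyadic interval *exposed* if it is not strictly contained in a heavy interval. An exposed interval of length $1$ is then heavy.

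We claim that, for $1\le i\le T/q$, every exposed interval $I$ of length $n^i$ satisfies $y(I)\ge\delta h^{-i}$. Split $I$ into $n$ subintervals of length $n^{i-1}$. Each subinterval that is not exposed lies in a maximal heavy interval, and that interval is contained in $I$ because $I$ is exposed. These maximal heavy intervals and the exposed subintervals partition $I$ into at most $n$ pieces.

Over each piece there is a link carrying at least $\delta h^{-(i-1)}$. This is clear for heavy pieces, which include all the pieces when $i=1$. For the other pieces it holds by induction on $i$. These links form a path, and (a) proves the claim.

Since $I_0$ is exposed, $y(I_0)\ge\delta h^{-T/q}$. Comparing with (5), we get
$$n(T+1)\ \ge\ 2^{\,T\left(\frac{q-r}{r}-\frac rq\right)} .$$
The numbers $n,q,r$ do not depend on $T$, and $T$ can be arbitrarily large. Therefore $(q-r)/r\le r/q$, that is,
$$(r/q)^2+r/q\ge1 .$$
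This means that $r/q\ge\gamma$, or $h\ge n^\gamma$. ∎

Theorems 1–3 give our main result.

**Corollary 1.** *The best Lorenz ratio of an edge-consistent rule lies between $m^\gamma/23$ and $5m^\gamma$. The same bounds hold if the rule must also be symmetric, continuous and group strategyproof.*

**Remark.** The edges kept in Lemma 4 form an induced subgraph. Theorem 3 therefore holds under the weaker *node consistency* of [15], in which only a node together with all its edges may be deleted.

The other power rules, and the edge-fair rule, are polynomially worse than the golden rule.

**Proposition 2.** *The power rule with parameter $p>1$ has $\rho(m)=\Theta(m^{\theta(p)})$. The edge-fair rule has $\rho(m)=\Theta(m)$.*

**Proof.** For the lower bounds, let $M=\lfloor m/8\rfloor\ge1$. Join $o$ to $o'$ by $n$ single links and by one path of $h$ links, where $n,h\le M$. We apply Lemma 4 to the whole network.

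Consider the power rule, and let $B\to\infty$. The ballast terms of $V$ tend to zero uniformly, so the selected flow converges to the minimizer of $\sum_e x_e^{1-p}$. There each single link carries some amount $a$, the path carries $h^{1/p}a$, and $na+h^{1/p}a=1$. The inequalities of Lemma 4 pass to the limit.

- Take $n=1$ and $h=M$. Then $L_1=a<M^{-1/p}$, whereas an equal split has $L_1=1/2$. So $\rho(m)\ge M^{1/p}/2$.
- Take $n=M$ and $h=\lceil M^{p/(p+1)}\rceil$. Then $h^{1+1/p}\le4n$, so the link flows sum to $(n+h^{1+1/p})a\le5$. Sending everything along the path gives the sum $h$. So $\rho(m)\ge M^{p/(p+1)}/5$.

With Theorem 2, this proves the first claim.

For the edge-fair rule take $n=h=M$. The smallest flow is maximized only when every link carries $1/(M+1)$. The link flows then sum to less than $2$, whereas a sum of $M$ is possible. So $\rho(m)\ge M/2$.

For the matching upper bound, let $P$ be a level set of the edge-fair flow $z$, and decompose $z'-z$ by Lemma 1. If $C^+$ meets $P$, then so does $C^-$, since otherwise $z+\epsilon\chi_C$ would be lexicographically larger than $z$. By (1), such cycles have total weight at most $z(P)$. Each has $|C^+\cap P|\le m-1$. Hence $z'(P)\le m\,z(P)$, and Lemma 2 applies. ∎

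### 4.4 Strategyproofness without Consistency

We now show that incentives are not responsible for the polynomial loss. For a vector $z$ that is positive on the usable edges, define
$$W_z(y)=\sum_{k=1}^m\frac{y_{(k)}}{L_k(z)} .$$
This is a generalized Gini welfare function [19]. Its weight on the $k$-th poorest edge is the reciprocal of the total that the $k$ poorest edges receive under $z$. A *serial flow* is a maximum flow $z$, positive on the usable edges, that maximizes its own welfare function $W_z$ over $\mathcal F^*$.

**Theorem 4.** *Every problem has exactly one serial flow. The serial rule, which selects it, is symmetric and group strategyproof, and satisfies $\rho(m)\le6+8\ln m$.*

We need two lemmas. For $\eta\ge0$, let $W_z^\eta$ be defined like $W_z$ but with the weights $w_k=1/(L_k(z)+\eta)$. Putting $w_{m+1}=0$, we have
$$W_z^\eta(y)=\sum_k(w_k-w_{k+1})L_k(y), \tag{6}$$
so $W^\eta_z$ is concave.

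**Lemma 5.** *Suppose $z\in\mathcal F^*$ maximizes $W_z^\eta$ over $\mathcal F^*$, where either $\eta>0$, or $\eta=0$ and $z$ is positive. Then $L_k(z')\le(6+8\ln m)(L_k(z)+\eta)$ for all $k$ and all $z'\in\mathcal F^*$.*

**Proof.** For each ordering $\sigma$ of the edges that sorts $z$ increasingly, let $\pi^\sigma$ give weight $w_k$ to the $k$-th edge. Near $z$, the function $W_z^\eta$ is the minimum of the linear functions $\pi^\sigma\cdot y$. By the optimality condition for a concave function, some convex combination $\pi$ of the $\pi^\sigma$ is such that $z$ maximizes $\pi\cdot y$ over $\mathcal F^*$. Thus
$$\pi(C^+)\le\pi(C^-)\qquad\text{for every residual cycle }C\text{ of }z. \tag{7}$$

Fix a level set $P$ of $z$, and put $L=z(P)+\eta>0$. Call an edge $f$ *small* if $z_f\le L/m^2$, *large* if $z_f>2mL$, and *medium* otherwise. Every $\pi^\sigma$, and hence $\pi$, satisfies
$$\pi_e\ge\frac1L\ \ (e\in P),\qquad\pi_f\le\frac1{2mL}\ \ (f\text{ large}),\qquad\sum_{f\text{ medium}}z_f\pi_f\le1+\ln(2m^4). \tag{8}$$
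The first two bounds are immediate. For the third, suppose the medium edges occupy positions $a,\dots,b$. The sum is at most
$$\sum_{k=a}^b\frac{z_{(k)}}{L_k(z)}\le1+\ln\frac{L_b(z)}{L_a(z)},$$
and we have $L_a(z)\ge L/m^2$ and $L_b(z)\le2m^2L$.

Decompose $z'-z$ by Lemma 1, and write $k_C=|C^+\cap P|$. By (1), the cycles for which $C^-$ contains a small edge have total weight at most $L/m$. They contribute at most $L$ to $\sum_C\lambda_Ck_C$.

For any other cycle with $k_C\ge1$, (7) and (8) give $k_C\le L\pi(C^-)$. The large edges account for at most $1/2\le k_C/2$ of the right side. Hence
$$k_C\le2L\sum_{f\in C^-,\ f\text{ medium}}\pi_f .$$
By (1) and (8), these cycles contribute at most $2L(1+\ln(2m^4))$. Altogether
$$z'(P)\le(4+2\ln2+8\ln m)L,$$
and Lemma 2 completes the proof. ∎

The second lemma is a monotonicity argument in the spirit of Rosen [16].

**Lemma 6.** *Let $z'$ be a serial flow, and let $z$ be a maximum flow of the same problem that is positive on the usable edges. If $W_z(z')\le W_z(z)$, then $z=z'$.*

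**Proof.** Put $\Delta_k=L_k(z')-L_k(z)$, with $\Delta_0=0$. Put $v_k=1/(L_k(z)L_k(z'))$, with $v_{m+1}=0$. The $v_k$ are strictly decreasing. Since $z'$ is serial, $W_{z'}(z)\le W_{z'}(z')$. Therefore
$$
\begin{aligned}
0&\ge W_z(z')-W_z(z)+W_{z'}(z)-W_{z'}(z')\\
&=\sum_kv_k\Delta_k(\Delta_k-\Delta_{k-1})\\
&=\tfrac12\sum_k(v_k-v_{k+1})\Delta_k^2+\tfrac12\sum_kv_k(\Delta_k-\Delta_{k-1})^2 .
\end{aligned}
$$
So every $\Delta_k$ is zero, and $z$ and $z'$ have the same sorted entries.

Suppose $z\ne z'$, and let $z''\in\mathcal F^*$ be their midpoint. By concavity, $L_k(z'')\ge L_k(z')$ for all $k$. One of these inequalities is strict, because $z''$ has smaller Euclidean norm than $z'$. In the expansion (6) of $W_{z'}$ all coefficients are positive. Hence $W_{z'}(z'')>W_{z'}(z')$, a contradiction. ∎

**Proof of Theorem 4.** For $\eta>0$, the correspondence $z\mapsto\arg\max_{y\in\mathcal F^*}W_z^\eta(y)$ has nonempty convex values and a closed graph. By Kakutani's theorem [9] it has a fixed point $z^\eta$. Let $z$ be a limit point of $z^\eta$ as $\eta\to0$. Apply Lemma 5 with $k=1$ and with $z'$ positive on the usable edges. In the limit we get $L_1(z)>0$. The weights therefore converge, and $z$ is a serial flow.

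Lemma 6 gives uniqueness, and hence symmetry. Lemma 5 with $\eta=0$ gives the bound on $\rho$.

Finally, let $z$ and $z'$ be the serial flows of the true and reported problems in the situation of Lemma 3. The two problems have the same usable edges, and $W_z(z+\epsilon(z'-z))\le W_z(z)$ for small $\epsilon>0$. By concavity, $W_z(z')\le W_z(z)$. Since $z$ is a maximum flow of the reported problem, Lemma 6 gives $z=z'$. So no member of the coalition gains. ∎

A Lorenz dominant maximum flow, when there is one, is selected by the serial rule and by every power rule. In particular, all these rules extend the uniform rule. Our last result shows that the bound of Theorem 4 is optimal up to a constant, even with no axioms at all.

**Proposition 3.** *For every integer $J\ge2$ there is a problem with at most $4J2^J$ edges in which no maximum flow is $\alpha$-Lorenz dominant for any $\alpha<J/4$. Hence every rule has $\rho(m)\ge(\tfrac14-o(1))\log_2m$.*

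**Proof.** Join $o$ to $o'$ by $J$ bundles of internally disjoint paths. Bundle $j$ has $2^{J-j}$ paths of $2^j$ links each. There are $J2^J$ links, so the bipartite problem has at most $4J2^J$ edges.

Let the unit flow $x$ define an $\alpha$-Lorenz dominant flow, and let $X_i$ be the amount it sends through bundle $i$. Fix $j$ and put $k=j2^J$. The first $j$ bundles contain $k$ links, so
$$L_k(x)\le\sum_{i\le j}2^iX_i .$$
Let $x'$ split the unit equally among the paths of bundles $j,\dots,J$, of which there are fewer than $2^{J-j+1}$. It vanishes on $(j-1)2^J$ links and exceeds $2^{j-J-1}$ on the others. So $L_k(x')\ge2^{j-1}$. Comparing the carriers as in Lemma 4, we obtain
$$\tfrac12\le\alpha\sum_{i\le j}2^{i-j}X_i .$$
Summing over $j$ and using $\sum_iX_i=1$ gives $J/2\le2\alpha$. ∎

**Remark.** The proof of Theorem 3 applies the rule to a network with far more than $m$ edges. We do not know the best ratio for a rule that is required to be defined and consistent only on networks below a size fixed in advance.
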